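# Argus Revisited: A Short Pathwise Proof of the Stationarity Bound for Federated Non-convex Bilevel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argus, due to Liu et al., is an asynchronous decentralized algorithm for non-convex, non-smooth bilevel learning over time-varying networks. Their main theorem bounds an averaged stationarity measure by $pB/(T-1)$, where $B$ is an explicit expression and $p$ is a constant. This paper proves that inequality, with the same $B$ and an explicit $p$ independent of $T$, from one descent estimate and one summation by parts. The proof applies to every run whose step sizes stay within a constant factor of their nominal value. The theorem cannot be proved exactly as printed: two-agent examples show that the printed value of $p$ can fail, and that the rate $\mathcal O(1/T)$ is not uniform in the step size. For objectives that are bounded below and have bounded heterogeneity, we recover the printed value of $p$ for all large $T$.

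**Index Terms:** bilevel learning, federated learning, decentralized optimization, asynchronous algorithms.

## I. Introduction

Agents in a space-air-ground integrated network learn without a central server, over changing links and at different speeds. Liu et al. [1] designed Argus for bilevel problems in this setting. It replaces the lower-level problem by cutting planes and applies asynchronous primal-dual steps to a regularized Lagrangian.

The main result, [1, Theorem 1], bounds the time average of a stationarity measure $\Psi^t$. Its proof uses five lemmas to make a nine-term potential decrease, and balances the coefficients with seven bounds on the step size $\eta$. We know of no other proof.

Most of this work can be avoided. The multipliers are assumed bounded, so they act on the primal variables as a bounded gradient error. Each active agent therefore takes an inexact proximal gradient step on one common objective, and ordinary descent bounds the total movement. A summation by parts then bounds the values of the cutting planes.

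**Contribution.** We prove three things.

- Theorem 1 gives the inequality of [1, Theorem 1] with an explicit $p$ independent of $T$. The proof is pathwise and uses no result of [1]. It replaces the condition on the means of the step sizes by a two-sided bound on their values, which constant steps satisfy.
- Corollary 1 shows that $p=\mathcal O(\log(1/\eta))$ when the objective is bounded below and heterogeneity is bounded. The value printed in [1] has order $1/\eta$, so the printed inequality follows for all large $T$.
- Theorem 2 shows that two parts of the printed statement are false in general: the value of $p$, and the reading of the bound as a rate $\mathcal O(1/T)$ uniform in $\eta$.

**Table I. Comparison of the two analyses.**

| Work | Lemmas | Potential | Step-size bounds imposed or used | Guarantee |
|---|---|---|---|---|
| [1] | 5 | Lagrangian and eight corrections | 7 | in expectation |
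| This paper | 2 | upper-level objective | 2 | every run |

Section II discusses earlier work, and Sections III and IV fix the model and the algorithm. Section V states the results, and Section VI describes the examples. Sections VII and VIII conclude. All proofs are in the Appendix.

## II. Related Work

### A. Bilevel Optimization

Argus descends from the server-based method of Jiao et al. [2]. Its dual regularization comes from Xu et al. [3], and the dual corrections in its potential follow the same pattern as theirs. Its convergence metric draws on [2] and on Mancino-Ball et al. [4]. We keep the algorithm and the metric and replace the potential.

### B. Decentralized Federated Learning

Without multipliers or delays, Argus is proximal decentralized gradient descent. Zeng and Yin [5] analyze that method in the non-convex case and obtain a consensus error proportional to the step size. Descent at the averaged iterate and the heterogeneity parameter $\zeta$ are standard [6]. An extra term of order $\zeta^2$ under arbitrary activation orders appears in [7] and [8, Remark 1].

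Our proof borrows the inexact-gradient viewpoint of [10] and the practice of closing estimates between norms of whole sequences, as in [11]. Two agents with opposite linear terms are a familiar source of counterexamples; see [9, Appendix C]. We claim none of these devices as new.

### C. Polyhedral Approximation

In [1] and [2] the cutting planes are frozen after $T_1$ iterations and become ordinary affine constraints. Bounded multipliers classically control the average violation of such constraints [12]. Lemma 2 is a mean-square version of that idea.

## III. System Model

Agent $i\in[N]$ holds $z_i=(x_i,y_i)\in\mathbb R^n\times\mathbb R^m$ and has neighbors $\mathcal N_i$ in a time-varying graph with mixing matrix $W^t$. The problem is

$$
\min_x\sum_{i}\big(G_i(x_i,y_i)+R(x_i)\big)\quad\text{s.t.}\quad y=\arg\min_{y'}\sum_i f_i(x_i,y_i'), \tag{1}
$$

with consensus constraints at both levels. We write $G=\frac1N\sum_iG_i$ and $\bar z=\frac1N\sum_iz_i$. A vector without an agent index is stacked over the agents, and norms are Euclidean.

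## IV. The Argus Algorithm

### A. Polyhedral Approximation

Agent $i$ keeps at most $M$ cutting planes, whose values form an affine map $\pi_i(z)$. The planes do not change from iterate $T_1$ on. Their construction from the $f_i$ plays no role below. With multipliers $\omega_i=(\lambda_i,(\theta_{ij})_j)$, set

$$
L'_{pi}(z,\omega_i)=G_i(z_i)+\langle\lambda_i,\pi_i(z)\rangle+\sum_{j\in\mathcal N_i}\langle\theta_{ij},x_i-x_j\rangle,\qquad L_p=\sum_i\big(L'_{pi}+R(x_i)\big). \tag{2}
$$

### B. Asynchronous Decentralized Updating

Let $\mathcal Q^{t+1}$ be the set of agents active in the step from $t$ to $t+1$. Let $\hat t_i\le t$ be the last iteration at which agent $i$ was active, or $0$ if there is none. Put

$$
v_i^t=\sum_jW_{ij}^{t+1}z_j^t,\qquad g_i^t=\nabla_{z_i}L'_{pi}(z^{\hat t_i},\omega_i^{\hat t_i}),\qquad c_t=\frac1{\eta\sqrt{t+1}}. \tag{3}
$$

An inactive agent sets $z_i^{t+1}=v_i^t$ and keeps its multipliers. With subscripts $x,y$ denoting blocks, an active agent sets

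$$
\begin{aligned}
x_i^{t+1}&=\operatorname{prox}_{\eta_{i,x}^tR}\big(v_{i,x}^t-\eta_{i,x}^tg_{i,x}^t\big),\\
y_i^{t+1}&=v_{i,y}^t-\eta_{i,y}^tg_{i,y}^t,\\
\lambda_i^{t+1}&=\lambda_i^t+\eta_{i,\lambda}^t\big(\pi_i(z^{t+1})-c_t\lambda_i^{\hat t_i}\big),\\
\theta_{ij}^{t+1}&=\theta_{ij}^t+\eta_{i,\theta}^t\big(x_i^{t+1}-x_j^{t+1}-c_t\theta_{ij}^{\hat t_i}\big).
\end{aligned} \tag{4}
$$

## V. Convergence Analysis

Assumptions 1 and 2 and Definitions 1–3 come from [1].

*Assumption 1.*

(a) Each $L'_{pi}$ has an $L$-Lipschitz gradient in $(z,\omega_i)$.

(b) $R$ is closed, proper and convex, and $x_i^0\in\operatorname{dom}R$.

(c) The multipliers satisfy $|\lambda_{i,l}^t|^2\le\alpha_1$ and $\|\theta_{ij}^t\|^2\le\alpha_2$, where $\alpha_1,\alpha_2>0$. Every agent is active at least once in any $\tau$ consecutive iterations. For $1\le k\le\min\{\tau,t\}$, both $\|x^t-x^{t-k}\|^2$ and $\|y^t-y^{t-k}\|^2$ are at most $\tau k_1\vartheta$. Finally, $\|z^{t+1}-z^t\|^2\ge\vartheta$ until an $\epsilon$-stationary point is reached.

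Our proof does not use the last clause of (c). We abbreviate

$$
A=MN\alpha_1+N^2\alpha_2,\qquad D=2\tau k_1\vartheta .
$$

*Assumption 2.* Each $W^t$ is symmetric, nonnegative and supported on the current graph, with $W^t\mathbf 1=\mathbf 1$ and $\|W^t-\frac1N\mathbf 1\mathbf 1^\top\|_2\le\rho<1$.

*Definition 1.* (Proximal gradient mapping) For $s>0$, let $P(a,b,s)=\big(a-\operatorname{prox}_{sR}(a-sb)\big)/s$.

*Definition 2.* (Convergence metric) Let $\bar g^t=\frac1N\sum_i\nabla_{z_i}L'_{pi}(z^t,\omega_i^t)$ and $\mathcal C^t=\sum_i\|z_i^t-\bar z^t\|^2$. Then

$$
\Psi^t=\sum_i\Big(\|P(x_i^t,\bar g_x^t,\eta_{i,x}^t)\|^2+\|\bar g_y^t\|^2+\|\pi_i(z^t)\|^2+\sum_{j\in\mathcal N_i}\|x_i^t-x_j^t\|^2\Big)+L^2\mathcal C^t. \tag{5}
$$

These definitions settle two ambiguities in [1]. The proximal map in $P$ is scaled as in the update (4). For an inactive agent, $P$ uses the step $\eta^t_{i,x}$, as in the appendix of [1], since the "virtual" step $0$ would leave it undefined.

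*Definition 3.* (The factor $B$) Let $\sigma_1,\sigma_2$ be the largest distances between two values of a multiplier $\lambda_{i,l}$ or $\theta_{ij}$, respectively. Let $\underline L$ be the minimum of $L_p$ at the averaged iterates. Then

$$
B=F^{T_1+2}-\underline L+\Big(\frac{c_1+c_2}2+\frac4\eta\Big(\frac{c_0}{c_1}+\frac{c_1}{c_2}\Big)+4c_1^2\Big)A+\frac6\eta\big(MN\sigma_1^2+N^2\sigma_2^2\big), \tag{6}
$$

where the potential of [1] is

$$
\begin{aligned}
F^{t+1}={}&L_p(\{\bar z^{t+1}\},\omega^{t+1})+\Gamma^{t+1}+\Big(\frac4{\eta^2c_{t+1}}-\frac6\eta\Big)\|\omega^{t+1}-\omega^t\|^2\\
&-\Big(\frac4\eta\Big(\frac{c_{t-1}}{c_t}-1\Big)+\frac{c_t}2\Big)\|\omega^{t+1}\|^2 .
\end{aligned} \tag{7}
$$

Here $\Gamma^{t+1}$ is a nonnegative combination of the consensus errors of $x^{t+1}$ and $y^{t+1}$. We need (7) only to state the result in its original form.

Theorem 1 of [1] takes step sizes with mean

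$$
\eta\le\min\Big\{\tfrac{1-\rho}{288LNk_1\tau},\ \tfrac{\sqrt{1-\rho}}{24L\sqrt{Nk_1\tau}},\ \tfrac{\sqrt{1-\rho}}{24L\sqrt{2(N+M)(T_1+T)}},\ \tfrac1{10NL},\ \tfrac{(1-\rho)^2}{640L^2N},\ \tfrac{(1-\rho)^{3/2}}{40L},\ \tfrac1{4L\sqrt M}\Big\} \tag{8}
$$

and asserts, for a constant $p$, that

$$
\frac1{T-1}\sum_{t=T_1+2}^{T_1+T}\mathbb E[\Psi^t]\le\frac{pB}{T-1}. \tag{9}
$$

Its appendix assigns $p$ a value $p_0\ge3/\eta$ that depends only on $\eta,L,N,M,\rho,\tau,k_1$.

In place of the condition on the means, we suppose that for some $\kappa\ge1$,

$$
\text{all step sizes lie in }[\eta/\kappa,\kappa\eta],\qquad 4\kappa\eta L\le1-\rho. \tag{10}
$$

The second condition follows from (8) if $\kappa\le10$, and for any fixed $\kappa$ once $T$ is large. Thus (10) covers constant steps and, for large $T$, steps rescaled by activation probabilities that are bounded away from zero.

*Definition 4.* (Problem constants) We follow the run up to $S=T_1+\max\{T,\tau\}$. Let $\mathcal Z$ be a deterministic set containing $\bar z^0,\dots,\bar z^S$. Put $\Phi^t=NG(\bar z^t)+\sum_iR(x_i^t)$ and

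$$
\zeta^2=\sup_{u\in\mathcal Z}\frac1N\sum_i\|\nabla G_i(u)-\nabla G(u)\|^2,\qquad \Delta=\Phi^0-N\inf_{u\in\mathcal Z}\big(G(u)+R(u_x)\big), \tag{11}
$$

$$
V=\mathcal C^0+\eta\Delta+\zeta^2/L^2+D+A,\qquad \ell=1+\ln\frac{\tau}{\eta^2L^2}. \tag{12}
$$

This adds no assumption. Each step has length at most $\sqrt D$, and (8) gives $S\le\tau/(\eta L)^2$. Hence $\mathcal Z$ can always be the ball of radius $\tau\sqrt D/(\eta L)^2$ about $\bar z^0$, which makes $V$ finite and independent of $T$.

***Theorem 1.*** (Stationarity Bound) *Let Assumptions 1 and 2 and conditions (8) and (10) hold, with $T\ge2$. There is a constant $C$, depending only on $\tau,\kappa,\rho$, such that every run satisfies*

$$
\sum_{t=T_1+2}^{T_1+T}\Psi^t\le\frac{C\,(V+A\ell)}{\eta^2}. \tag{13}
$$

*Consequently (9) holds with*

$$
p=\frac C2\Big(\frac VA+\ell\Big). \tag{14}
$$

***Corollary 1.*** (The Printed Constant) *Fix the problem, the initial point, $\kappa$, and the constants in Assumptions 1 and 2. Suppose that $\zeta$ and $\Delta$ are finite for $\mathcal Z=\mathbb R^{n+m}$. Then the value (14) is $\mathcal O(\log(1/\eta))$ as $\eta\to0$. For all sufficiently large $T$, the hypotheses of Theorem 1 imply (9) with $p=p_0$.*

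***Theorem 2.*** (Limits of the Bound) *Let $N=L=2$, $M=T_1=\tau=1$, $k_1=16$ and $\rho=(\sqrt5-1)/2$. Let $T\ge3$, and let all step sizes equal any $\eta$ allowed by (8). There are instances satisfying Assumptions 1 and 2 up to iterate $T+1$ for which, respectively:*

*(a) inequality (9) is false with $p=p_0$;*

*(b) $\Psi^t>0.1$ for $1\le t\le T+1$, although the objectives, the initial point and $\alpha_1,\alpha_2$ do not depend on $\eta$ or $T$.*

Appendix A proves Theorem 1 and Corollary 1. Appendix B proves Theorem 2.

*Discussion:* In [1] the right side of (9) is written as $\mathcal O(1/(T-1))$, with $\eta$ treated as a constant. Theorem 1 gives that bound in the same sense. However, (8) forces $\eta=\mathcal O(T^{-1/2})$, so what matters is the dependence on $\eta$.

The printed numerator $p_0B$ is at least $6A/\eta^3$. In the setting of Corollary 1, (13) improves it to $\mathcal O(\eta^{-2}\log(1/\eta))$. This is sharp up to the logarithm: in Theorem 2(b), $V$ stays bounded, and the largest admissible step has $T\asymp\eta^{-2}$. The same example shows that the average in (9) need not tend to zero. An iteration complexity of $\mathcal O(1/\epsilon)$ therefore does not follow from (9).

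## VI. Examples

Both instances in Theorem 2 have two agents, $n=m=1$ and $R(x)=|x|$. Both agents are always active, so $\hat t_i=t$. All variables start at zero and the polytopes start empty. We take $T_1=1$ and a plane-update period of $2$, so no plane is ever added, whatever the lower-level problem. The mixing matrices are

$$
W^{t+1}=\frac12\begin{pmatrix}1+\mu_t&1-\mu_t\\1-\mu_t&1+\mu_t\end{pmatrix},\qquad \mu_t\in\{\rho,-\rho\},
$$

which satisfy Assumption 2.

| Instance | $G_1=-G_2$ | One period of $\mu_0,\mu_1,\dots$ |
|---|---|---|
| (a) | $-by$, with $b>0$ | $\rho,\ \rho,\ -\rho$ |
| (b) | $-2x$ | $\rho,\ -\rho$ |

In (a), the agents agree exactly at iterate $T_1+2$, so $B$ does not register $b$. They disagree again one step later. In (b), they stay on opposite sides of the kink of $R$, at a distance of order $\eta$, and $P$ divides that distance by $\eta$.

## VII. Conclusion

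The stationarity bound for Argus follows from descent of the upper-level objective and one summation by parts, with no primal-dual potential. Its constant must reflect the scale of the local objectives, and the bound does not imply convergence to a stationary point.

## VIII. Future Directions

We have not treated random step sizes for which only the mean is known. A vanishing bound would require a change in the algorithm, the metric or the assumptions. Gradient tracking [11] is a natural candidate for removing the effect seen in Theorem 2.

## Appendix

### A. Proof of Theorem 1

Fix a run. The symbol $\lesssim$ hides factors depending only on $\tau,\kappa,\rho$. Define the disagreement, the local move, the full step and the gradient error by

$$
e_i^t=z_i^t-\bar z^t,\qquad w^t=z^{t+1}-v^t,\qquad \delta^t=z^{t+1}-z^t,\qquad \xi_i^t=g_i^t-\nabla G(\bar z^t).
$$

Write $\|a\|_*^2=\sum_t\|a^t\|^2$, summing over $0\le t\le S$ for $e$ and over $0\le t<S$ for $w,\delta,\xi$. Since $S\le\tau(T_1+T)$, the third bound in (8) gives

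$$
\eta^2L^2N\le1,\qquad \eta^2L^2NS\le\tau,\qquad \sum_{t<S}\frac1{t+1}\le\ell. \tag{15}
$$

By Assumption 1(a), $\nabla G_i$ and $\pi_i$ are $L$-Lipschitz. Comparing $\nabla L'_{pi}$ with its values at zero multipliers and at consensus also gives

$$
\|\nabla_{z_i}L'_{pi}(z^t,\omega_i^t)-\nabla G_i(z_i^t)\|\le L\sqrt{A/N},\qquad \sum_{j\in\mathcal N_i}\|x_i^t-x_j^t\|^2\le L^2\|e^t\|^2. \tag{16}
$$

We use two standard properties of $P$ (see [13, Ch. 10]):

$$
\|P(a,b,s)-P(a',b',s)\|\le2\|a-a'\|/s+\|b-b'\|, \tag{17}
$$

$$
\|P(a,b,s)\|\le\max\{1,s'/s\}\,\|P(a,b,s')\|. \tag{18}
$$

The first holds because the proximal map is nonexpansive. For the second, call the two vectors $u,u'$. Since $u-b\in\partial R(a-su)$, and likewise for $u'$, monotonicity and Cauchy–Schwarz give
$$0\ge\langle u-u',su-s'u'\rangle\ge(\|u\|-\|u'\|)(s\|u\|-s'\|u'\|).$$
The last two factors cannot both be positive, which is (18).

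#### 1) Lemma 1 (Total Movement)

*We have* $\|w\|_*+\|e\|_*+\|\delta\|_*+\eta\|\xi\|_*\lesssim\sqrt V$.

*Proof.* Assumption 2 gives $\|e^{t+1}\|\le\rho\|e^t\|+\|w^t\|$ and $\delta^t=w^t+(W^{t+1}-I)e^t$. By the triangle inequality for $\|\cdot\|_*$,

$$
(1-\rho)\|e\|_*\le\|e^0\|+\|w\|_*,\qquad \|\delta\|_*\le\|w\|_*+2\|e\|_*. \tag{19}
$$

Pass from $g_i^t$ to $\nabla G(\bar z^t)$ through $\nabla G_i(z_i^{\hat t_i})$, $\nabla G_i(z_i^t)$ and $\nabla G_i(\bar z^t)$. By (16), Assumption 1(c) and (11),
$$\|\xi^t\|\le L\sqrt A+L\sqrt{ND}+L\|e^t\|+\sqrt N\zeta .$$
With (15), this gives

$$
\eta\|\xi\|_*\le\eta L\|e\|_*+\sqrt{3\tau V}. \tag{20}
$$

Mixing preserves the average, so $\bar z^{t+1}-\bar z^t=\frac1N\sum_iw_i^t$. Smoothness of $G$ yields

$$
NG(\bar z^{t+1})\le NG(\bar z^t)+\sum_i\langle\nabla G(\bar z^t),w_i^t\rangle+\frac L2\|w^t\|^2 .
$$

For an active agent, $-g_{i,x}^t-w_{i,x}^t/\eta_{i,x}^t\in\partial R(x_i^{t+1})$ and $w_{i,y}^t=-\eta_{i,y}^tg_{i,y}^t$. Hence

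$$
R(x_i^{t+1})\le R(v_{i,x}^t)-\langle g_i^t,w_i^t\rangle-\frac{\|w_i^t\|^2}{\kappa\eta}.
$$

This also holds for an inactive agent, since then $w_i^t=0$. Jensen's inequality gives $\sum_iR(v_{i,x}^t)\le\sum_iR(x_i^t)$. Adding these estimates and using $\kappa\eta L\le1$,

$$
\Phi^{t+1}-\Phi^t\le-\langle\xi^t,w^t\rangle-\frac{\|w^t\|^2}{2\kappa\eta}\le\kappa\eta\|\xi^t\|^2-\frac{\|w^t\|^2}{4\kappa\eta}. \tag{21}
$$

By Jensen's inequality again, $\Phi^0-\Phi^S\le\Delta$. Sum (21), take square roots, and apply (20), (19) and (10):

$$
\|w\|_*\le2\sqrt{\kappa\eta\Delta}+2\kappa\eta\|\xi\|_*\le2\sqrt{\kappa V}+2\kappa\sqrt{3\tau V}+\tfrac12\big(\sqrt V+\|w\|_*\big).
$$

Thus $\|w\|_*\lesssim\sqrt V$. The other three bounds follow from (19) and (20). ∎

#### 2) Lemma 2 (Residuals of Active Agents)

For $T_1\le t\le S$, put

$$
q_i^t=\big(P(x_i^t,\nabla_xG(\bar z^t),\eta),\ \nabla_yG(\bar z^t)\big),\qquad \pi_i^t=\pi_i(z^t),\qquad r_i^t=(q_i^t,\pi_i^t).
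$$

Let $X^2=\eta^2\sum_{t=T_1}^S\|r^t\|^2$ and $J=\{(i,t):T_1\le t<S,\ i\in\mathcal Q^{t+1}\}$. *Then*

$$
\eta^2\sum_{t=T_1}^{S-1}\|r^{t+1}-r^t\|^2\lesssim V,\qquad \eta^2\sum_{(i,t)\in J}\|r_i^t\|^2\lesssim V+\sqrt{A\ell}\,X. \tag{22}
$$

*Proof.* By (17) and (15),
$$\|r^{t+1}-r^t\|\le(2/\eta+L+\sqrt NL)\|\delta^t\|\le4\|\delta^t\|/\eta,$$
so Lemma 1 gives the first bound.

Let $(i,t)\in J$. Then $w_{i,x}^t=-\eta_{i,x}^tP(v_{i,x}^t,g_{i,x}^t,\eta_{i,x}^t)$. By (18) and (10), the vector $\big(P(v_{i,x}^t,g_{i,x}^t,\eta),\,g_{i,y}^t\big)$ has norm at most $\kappa\|w_i^t\|/\eta$. Since $z_i^t-v_i^t=w_i^t-\delta_i^t$, (17) gives

$$
\eta\|q_i^t\|\le\kappa\|w_i^t\|+2\|w_i^t-\delta_i^t\|+\eta\|\xi_i^t\| .
$$

Hence $\eta^2\sum_J\|q_i^t\|^2\lesssim V$ by Lemma 1.

For the planes, take the inner product of the $\lambda$-update with $\eta\pi_i^{t+1}$ and sum over $J$. Inactive multipliers do not move, so

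$$
\frac{\eta^2}\kappa\sum_J\|\pi_i^{t+1}\|^2\le\eta\sum_{t=T_1}^{S-1}\langle\pi^{t+1},\lambda^{t+1}-\lambda^t\rangle+\kappa\sqrt A\sum_{t=T_1}^{S-1}\frac{\eta\|\pi^{t+1}\|}{\sqrt{t+1}} .
$$

The last term is at most $\kappa\sqrt{A\ell}\,X$ by Cauchy–Schwarz and (15). Summation by parts turns the first term into

$$
\eta\langle\pi^S,\lambda^S\rangle-\eta\langle\pi^{T_1},\lambda^{T_1}\rangle-\eta\sum_{t=T_1}^{S-1}\langle\pi^{t+1}-\pi^t,\lambda^t\rangle\le2\sqrt A\,X+\eta L\sqrt{NSA}\,\|\delta\|_* .
$$

By (15), Lemma 1 and $A\le V$, this is $\lesssim\sqrt A\,X+V$. Finally, the first bound in (22) lets us replace $\pi_i^{t+1}$ by $\pi_i^t$. ∎

#### 3) Proof of Theorem 1

Fix $i$. Since $S-T_1\ge\tau$, every $t\in[T_1,S]$ lies within distance $\tau$ of some $s$ with $(i,s)\in J$. Bound $\|r_i^t\|$ by $\|r_i^s\|$ plus the at most $\tau$ increments between $s$ and $t$. Each $s$ and each increment is used for at most $2\tau+1$ values of $t$. Squaring, summing over $i$ and $t$, and applying (22), we get

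$$
X^2\lesssim V+\sqrt{A\ell}\,X,\qquad\text{hence}\qquad X^2\lesssim V+A\ell .
$$

By (16), $\sqrt N\,\|\bar g^t-\nabla G(\bar z^t)\|\le L\|e^t\|+L\sqrt A$. Applying (18), (17) and (16) to (5) therefore gives

$$
\Psi^t\lesssim\|r^t\|^2+NL^2\|e^t\|^2+L^2A .
$$

Multiply by $\eta^2$ and sum over $t$. By (15) and Lemma 1, the result is $\lesssim X^2+V$, which proves (13).

In (6), the negative terms of $F^{T_1+2}$ are covered by $\frac{c_1}2A$, $\frac{4c_0}{\eta c_1}A$ and the $\sigma$-terms. Thus $B\ge4c_1^2A=2A/\eta^2$ on every run. Taking expectations in (13) gives (9) with the value (14). ∎

#### 4) Proof of Corollary 1

Here $V$ stays bounded as $\eta\to0$, so (14) is $\mathcal O(\log(1/\eta))$. It is therefore at most $3/\eta\le p_0$ for all small $\eta$. By (8), every admissible $\eta$ is that small once $T$ is large. ∎

### B. Proof of Theorem 2

Take $\alpha_1=\alpha_2=1$. In both instances of Section VI, symmetry gives $z_2^t=-z_1^t$, $\theta_{21}^t=-\theta_{12}^t$ and $\bar g^t=0$. Define $s_0=0$ and $s_{t+1}=\mu_ts_t+1$, and note that $\rho+\rho^2=1$.

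*(a)* The sequence $s_t$ repeats $0,\,1,\,1+\rho$. The variables $x$ and $\theta$ stay zero, and $y_1^t=\eta bs_t$. Since $\frac12\le|s_{t+1}-s_t|\le2$, every clause of Assumption 1(c) holds at every step, with $\vartheta=\eta^2b^2/2$ and $k_1=16$.

All variables vanish at $t=3=T_1+2$. Hence $F^3=\underline L=0$, whatever the weights in $\Gamma^3$, and $p_0B$ does not depend on $b$. On the other hand, the sum in (9) contains
$$\Psi^4=L^2\mathcal C^4=8\eta^2b^2 .$$
So (9) fails for large $b$. Alternatively, one may keep $b$ and $\vartheta$ small and let $\alpha_1,\alpha_2\to0$, which sends $B$ to $0$.

This example also locates an error in the original proof. At $t=3$, the second inequality of [1, Lemma 4] reads $2\eta^2b^2\le80\eta^4L^2b^2/(1-\rho)^2$, which is false under (8).

*(b)* For even $t$ we have $s_{t+2}=\rho^2(1-s_t)$. Thus $s_t\in[\rho^3,\rho^2]$ for even $t\ge2$, and $s_t\in[1,1+\rho^3]$ for odd $t$. Write $x_1^t=\eta\chi_t$ and $\theta_t=\theta_{12}^t$. Then (4) becomes

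$$
\chi_{t+1}=\operatorname{prox}_{|\cdot|}(\mu_t\chi_t+2-\theta_t),\qquad \theta_{t+1}=\Big(1-\frac1{\sqrt{t+1}}\Big)\theta_t+2\eta^2\chi_{t+1},
$$

while $s_{t+1}=\operatorname{prox}_{|\cdot|}(\mu_ts_t+2)$.

We claim that $|\chi_t-s_t|\le0.01$ and $|\theta_t|\le4\eta^2t$ for $t\le T+1$. Both hold at $t=0$. If they hold at $t$, then (8) gives $|\theta_t|\le0.01(1-\rho)$, and nonexpansiveness gives
$$|\chi_{t+1}-s_{t+1}|\le0.01\rho+|\theta_t|\le0.01 .$$
In particular $|\chi_{t+1}|\le2$, so $|\theta_{t+1}|\le4\eta^2(t+1)$. This proves the claim.

It follows that $|\theta_t|\le1$ and $\frac12\le|\chi_{t+1}-\chi_t|\le2$. So Assumption 1(c) holds at every step with $\vartheta=\eta^2/2$ and $k_1=16$. It also holds with any fixed $\vartheta\ge\eta^2/2$, because $\Psi^0=0$ makes its last clause void.

Finally, $P(\eta\chi,0,\eta)=\min\{\chi,1\}$ for $\chi\ge0$. Hence, for $1\le t\le T+1$,

$$
\Psi^t\ge2(\rho^3-0.01)^2>0.1 . \qquad ∎
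$$
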